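# Cost of approximate null controllability for forward stochastic heat equations with dynamic boundary conditions and unequal bulk and surface noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward stochastic heat equation with dynamic boundary conditions and one drift control, acting on a set of times $E$ and an open region $G_0$. The bulk and the surface may carry different coefficients. Suppose that these are bounded and adapted, that the bulk ones do not depend on space, and that $\mathbf m(E)>0$. We show that the state can then be brought within $\varepsilon$ of zero at cost $\exp(|\log\varepsilon|^\theta)$, with $\theta<1$. For constant coefficients with unequal noise intensities, the optimal exponent is
$$\theta=\exp\Big(-\frac{\pi\,\mathbf m(E)}{2D^2}\Big),$$
where $D>0$ is the distance from $G_0$ to the boundary. This formula holds in any smooth bounded domain and for any initial state with nonzero surface part. It assumes that $D$ is less than the interior ball radius, that $G_0$ contains a thin shell at distance $D$ from the boundary, and that $\mathbf m(\partial E)=0$.

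## 1. Introduction and main results

Fix $T>0$ and a bounded connected open set $G\subset\mathbb R^N$, $N\ge2$, with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. The control acts on a nonempty open set $G_0\subset G$, during a measurable set of times $E\subset(0,T)$ of Lebesgue measure $\mathbf m(E)>0$. Put
$$\rho(x)=\operatorname{dist}(x,\Gamma),\qquad G^r=\{x\in G:\rho(x)>r\},\qquad D=\operatorname{dist}(G_0,\Gamma).$$
Let $R_G>0$ be the largest $R$ such that $B(x-R\nu(x),R)\subset G$ for all $x\in\Gamma$.

Let $W$ be a real Brownian motion with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. The subscript $\mathcal F$ marks spaces of adapted processes. The state space is $\mathbb L^2=L^2(G)\times L^2(\Gamma)$. We write $|\cdot|$ for spatial $L^2$ norms and $\|\cdot\|$ for the $L^2$ norm in all variables, including the random one.

We consider the system
$$
\begin{cases}
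dy-\Delta y\,dt=[ay+\mathbf 1_E\mathbf 1_{G_0}u]\,dt+by\,dW&\text{in }(0,T)\times G,\\
dy_\Gamma-\Delta_\Gamma y_\Gamma\,dt+\partial_\nu y\,dt=a_\Gamma y_\Gamma\,dt+b_\Gamma y_\Gamma\,dW&\text{on }(0,T)\times\Gamma,\\
y_\Gamma=y|_\Gamma,\qquad Y(0)=Y_0=(y_0,y_{\Gamma,0})\in\mathbb L^2,
\end{cases}\tag{1.1}
$$
with state $Y=(y,y_\Gamma)$, control $u\in L^2_{\mathcal F}(0,T;L^2(G))$, and coefficients
$$a,b\in L^\infty_{\mathcal F}(0,T),\qquad a_\Gamma,b_\Gamma\in L^\infty_{\mathcal F}(0,T;L^\infty(\Gamma)).$$

Boulite, Elgrou, Maniar and Oukdach [4] proved that (1.1) is null controllable when $a_\Gamma=a$ and $b_\Gamma=b$. They point out that their method needs these equalities. We ask what a mismatch between the two noises costs. Define
$$\mathcal K(\varepsilon,Y_0)=\inf\{\|u\|:\ \|Y(T)\|\le\varepsilon\}.$$
In the setting of [4], this quantity stays bounded as $\varepsilon\to0$. We use two conditions.

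- **(C)** The coefficients $a,b,a_\Gamma,b_\Gamma$ are constants, and $b_\Gamma\neq b$.
- **(S)** $0<D<R_G$, and $G_0\supset\{x\in G: D<\rho(x)<D'\}$ for some $D'>D$.

The shell in (S) may be arbitrarily thin. If $G$ is a ball, every smaller concentric ball satisfies (S).

**Theorem 1.1.** *Assume (C), (S) and $\mathbf m(\partial E)=0$. For every $Y_0\in\mathbb L^2$ with $y_{\Gamma,0}\ne0$,*
$$\lim_{\varepsilon\to0}\frac{\log\log\mathcal K(\varepsilon,Y_0)}{\log\log(1/\varepsilon)}=\exp\Big(-\frac{\pi\,\mathbf m(E)}{2D^2}\Big).$$

This follows from two bounds, each valid in greater generality.

**Theorem 1.2.**

(i) *There is $c=c(G,G_0)>0$ such that, with $\theta=e^{-c\,\mathbf m(E)}$, for all small $\varepsilon$,*
$$\sup_{|Y_0|\le1}\mathcal K(\varepsilon,Y_0)\le\exp(|\log\varepsilon|^\theta).$$
*Under (S), the same holds for every $\theta$ with $\exp\big(-\pi\,\mathbf m(\operatorname{int}E)/(2D^2)\big)<\theta<1$.*

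(ii) *Assume (C), $D>0$ and $y_{\Gamma,0}\neq0$. If $0<\theta<\exp\big(-\pi\,\mathbf m(\overline E)/(2D^2)\big)$, then for all small $\varepsilon$,*
$$\mathcal K(\varepsilon,Y_0)\ge\exp(|\log\varepsilon|^\theta).$$

Part (i) is dual to an estimate for the adjoint system
$$
\begin{cases}
dz+\Delta z\,dt=-[az+bZ]\,dt+Z\,dW&\text{in }(0,T)\times G,\\
dz_\Gamma+\Delta_\Gamma z_\Gamma\,dt-\partial_\nu z\,dt=-[a_\Gamma z_\Gamma+b_\Gamma\widehat Z]\,dt+\widehat Z\,dW&\text{on }(0,T)\times\Gamma,\\
z_\Gamma=z|_\Gamma,\qquad \mathbf z(T)=\mathbf z_T\in L^2_{\mathcal F_T}(\Omega;\mathbb L^2).
\end{cases}\tag{1.2}
$$
We write $\mathbf z=(z,z_\Gamma)$ and $\mathbf Z=(Z,\widehat Z)$.

**Theorem 1.3.** *Let $\theta$ be as in Theorem 1.2(i). For all small $\varepsilon$, every solution of (1.2) satisfies*
$$|\mathbf z(0)|\le\exp(|\log\varepsilon|^\theta)\,\|\mathbf 1_E\mathbf 1_{G_0}z\|+\varepsilon\|\mathbf z_T\|.\tag{1.3}$$

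**Remark 1.1.**

1. The exponent in Theorem 1.1 does not depend on the dimension, the shape of $G$, or the size of $b_\Gamma-b$. Null controllability in [4] requires only $\mathbf m(E)>0$. Here the value of $\mathbf m(E)$ determines the growth of the cost.
2. Under (C) and $D>0$, no state with $y_{\Gamma,0}\ne0$ can be steered exactly to zero. Nevertheless, the cost grows more slowly than every power of $1/\varepsilon$.
3. The formula has a heuristic explanation. Neutralizing a surface fluctuation within time $\tau$ requires an amplification $e^{D^2/(\pi\tau)}$. During that time, the noise recreates a fraction of order $\tau$ of the mean square. For controls of unit size, $\Phi=-\log\mathbb E|y_\Gamma|^2$ therefore obeys at best $\Phi'\approx\frac{\pi}{2D^2}\mathbf 1_E\,\Phi\log\Phi$.

With additional controls in the diffusion, null controllability is due to Tang and Zhang [19] for Dirichlet conditions, and to Baroun, Boulite, Elgrou and Maniar [3] for dynamic ones. With a single control, Lü [14] treated space-independent coefficients, and [4] extended this to dynamic boundary conditions. Recent positive results on the torus cover analytic noise coefficients [13, 15] and certain nonlinear noises [11].

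The closest negative result is due to Huang and Liu [12]. They disprove one-control null controllability for a smooth interior noise coefficient supported away from the control region. Their proof tests the state against products of Brownian increments, over steps whose inverse lengths satisfy $L_{j+1}-L_j\asymp\log L_j$. Our lower bound uses this mechanism. They do not study the cost, although tracking their constants would give a lower bound of the same shape for their example.

To our knowledge, neither an upper bound of this shape nor an exact exponent was known. Gaussian off-diagonal estimates, as used in [12], involve the constant $D^2/4$. The correct constant here is $D^2/\pi$, and we obtain it in both directions from a single outer function. In deterministic problems, the cost of approximate controllability was studied in [8], complex multipliers are a classical tool for fast controls (see [18]), and Gevrey and Hardy space methods are used for boundary tracking in [2, 6]. Iteration near density points of $E$ is also standard; see [1, 4].

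Section 2 recalls well-posedness and constructs two kernels in time. Section 3 proves Theorem 1.3. Section 4 proves Theorems 1.2 and 1.1, and Section 5 lists open questions.

## 2. Well-posedness and preliminary results

Let $\mathbb H^k=\{(y,y_\Gamma)\in H^k(G)\times H^k(\Gamma):y_\Gamma=y|_\Gamma\}$. By [17], the operator
$$\mathcal A(y,y_\Gamma)=(\Delta y,\ \Delta_\Gamma y_\Gamma-\partial_\nu y),\qquad \mathcal D(\mathcal A)=\mathbb H^2,$$
is self-adjoint and nonpositive on $\mathbb L^2$. The form of $-\mathcal A$ is $|\nabla y|^2+|\nabla_\Gamma y_\Gamma|^2$ on $\mathbb H^1$. We write $Jg=(0,g)$ for $g\in L^2(\Gamma)$, so that $J^*Y=y_\Gamma$.

Systems (1.1) and (1.2) have unique mild solutions [16, Chapters 3 and 4]. Itô's formula gives
$$\mathbb E\langle Y(T),\mathbf z_T\rangle-\langle Y_0,\mathbf z(0)\rangle=\mathbb E\int_E\int_{G_0}uz\,dx\,dt.\tag{2.1}$$
It also gives a constant $C_0$ such that
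$$\Lambda(t):=e^{C_0t}\,\mathbb E|\mathbf z(t)|^2\ \text{ is nondecreasing},\qquad \mathbb E\int_0^t|\mathbf Z|^2\,dr\le2\Lambda(t).\tag{2.2}$$

In the rest of this section, $D$ is any positive number. For a function $v$ of $t\in\mathbb R$, possibly with values in a Hilbert space, set
$$\hat v(s)=\int e^{-st}v(t)\,dt,\qquad\mu(\omega)=\sqrt{|\omega|/2},\qquad\|v\|_D^2=\frac1{2\pi}\int e^{2D\mu(\omega)}|\hat v(i\omega)|^2d\omega.$$
We write $\varphi_\sigma(t)=\sigma^{-1}\varphi(t/\sigma)$. The notation $O(\tau^\infty)$ means $O(\tau^n)$ for every $n$ as $\tau\to0$.

**An outer function.** Let $\kappa_0=D^2/\pi$ and $\omega_0=2\kappa_0^2/D^2$, so that $D\mu(\omega_0)=\kappa_0$. For $\operatorname{Re}s>0$, put
$$\Theta(s)=\frac2\pi\int_{\omega_0}^\infty\frac{s\,(D\mu(\omega)-\kappa_0)}{s^2+\omega^2}\,d\omega,\qquad F_\tau(s)=\exp\big(-\tau^{-1}\Theta(\tau^2s)\big).$$
The real part of $\Theta$ is the Poisson integral of $(D\mu-\kappa_0)_+$. Thus $F_\tau$ is a bounded outer function, real on $(0,\infty)$, with
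$$|F_\tau(i\omega)|=\min\{1,e^{\kappa_0/\tau-D\mu(\omega)}\}.\tag{2.3}$$
Moreover, $\Theta$ extends to an odd analytic function on $|s|<\omega_0$, and
$$\Theta'(0)=\frac{2\kappa_0}{\pi\omega_0}=1.$$
This identity is the origin of the constant $D^2/\pi$.

The multiplier $F_\tau(\partial_t)$ acts as a delay by $\tau$, in the following sense. If $\varphi\in C_c^\infty(\mathbb R)$ is real and $\tau^{5/3}\le\sigma\le\tau$, then
$$F_\tau(\partial_t)\varphi_\sigma=\varrho_\sigma(\cdot-\tau)+O(\tau^\infty)\quad\text{in every }H^j(\mathbb R).\tag{2.4}$$
Here $\varrho$ is real, $\int\varrho=\int\varphi$, and $\varrho$ stays in a bounded subset of the Schwartz space.

To prove this, let $\epsilon=\tau^2/\sigma\le\tau^{1/3}$. Take an even cutoff $\zeta\in C_c^\infty(-\omega_0,\omega_0)$ equal to $1$ near $0$, and define
$$\hat\varrho(i\xi)=\hat\varphi(i\xi)\,\zeta(\epsilon\xi)\exp\big(-\tau^{-1}[\Theta(i\epsilon\xi)-i\epsilon\xi]\big).$$
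The exponent is $i\tau^{-1}\epsilon^3\xi^3$ times a real smooth function of $\epsilon\xi$, and $\tau^{-1}\epsilon^3\le1$. This gives the Schwartz bounds. The remainder in (2.4) involves only $|\xi|\ge c\tau^{-1/3}$, where $\hat\varphi(i\xi)$ decays rapidly and $|F_\tau|\le1$.

**A cutoff.** Let $A=4eD^2$ and $0<\ell\le1$. Convolve $\mathbf 1_{[-\ell,2\ell]}$ with the uniform probability densities on $[-A/j^2,A/j^2]$, for all $j>\lceil A/\ell\rceil$. The result $\chi_\ell$ takes values in $[0,1]$, equals $1$ on $[0,\ell]$, and is supported in $[-2\ell,3\ell]$. Each index $j\le2D\sqrt{|\omega|}$ contributes a factor at most $1/e$ to $|\hat\chi_\ell(i\omega)|$. Hence $\chi_\ell$ is smooth and
$$\int|\hat\chi_\ell(i\omega)|\,e^{D\mu(\omega)}d\omega\le Ce^{A/\ell}.\tag{2.5}$$

Now fix $\varphi\in C_c^\infty(0,1)$ with $\varphi\ge0$ and $\int\varphi=1$. The first kernel serves the upper bound.

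**Lemma 2.1.** *Let $\kappa>D^2/\pi$. There is $M$ with the following property. For every integer $p\ge1$ and all $\tau\le\tau_p$, there is a real $k\in C^\infty(\mathbb R)$, supported in $[0,M\tau]$, such that*
$$|\hat k(i\omega)|\le e^{\kappa/\tau-D\mu(\omega)},\qquad\Big|\int kg\,dt-g(\tau)\Big|\le C_p\tau^{5p/3}\|g\|_{C^p([0,M\tau])}$$
*for all $\omega\in\mathbb R$ and $g\in C^p([0,M\tau])$.*

*Proof.* Take $\sigma=\tau^{5/3}$ in (2.4). Let $Q$ be the real polynomial of degree less than $p$ with $Q(i\xi)\hat\varrho(i\xi)=1+O(\xi^p)$ at $0$. Its coefficients are bounded uniformly in $\tau$. Put
$$k^0=Q(\sigma\partial_t)F_\tau(\partial_t)\varphi_\sigma,\qquad k=\chi_{M\tau/3}\,k^0,\qquad M\ge6.$$
Since $F_\tau$ is bounded in the right half-plane, $k^0$ vanishes for $t<0$.

By (2.3), (2.5) and the subadditivity of $\mu$,
$$|\hat k(i\omega)|\le C_p\,e^{(\kappa_0+3A/M)/\tau-D\mu(\omega)}.$$
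Choosing $3A/M<\kappa-\kappa_0$ gives the first estimate.

Up to $O(\tau^\infty)$, the function $k^0$ equals $(Q(\partial_t)\varrho)_\sigma(\cdot-\tau)$. The function $Q(\partial_t)\varrho$ is bounded in the Schwartz space, has integral $1$, and has vanishing moments of orders $1,\dots,p-1$. The cutoff equals $1$ on $[0,2\tau]$, and $\sigma/\tau=\tau^{2/3}$. Taylor's formula for $g$ at $\tau$ gives the second estimate. ∎

The second kernel serves the lower bound.

**Lemma 2.2.** *Let $0<\kappa<D^2/\pi$ and $0<\eta\le1/4$. Put $f^0_\tau=\varphi_\sigma(\cdot-\tau)$ with $\sigma=\tau^{1+\eta}$. There is $M$ such that, for small $\tau$, some real bounded function $f_\tau$ supported in $[0,M\tau]$ satisfies*
$$\|f_\tau-f_\tau^0\|=O(\tau^\infty),\qquad\Big|\int f_\tau v\,dt\Big|\le e^{-\kappa/\tau}\|v\|_D$$
*for every $v\in L^2(\mathbb R)$, scalar or Hilbert-valued, that vanishes for $t<0$.*

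*Proof.* It suffices to treat scalar $v$ with $\|v\|_D<\infty$. Choose $m>1$ with $\kappa<\kappa_0/m$, and let $F=F_{m\tau}$.

By (2.4) with time reversed, $F(-\partial_t)f_\tau^0$ is concentrated at scale $\sigma$ around $(1-m)\tau<0$. Therefore
$$q:=\mathbf 1_{t>0}\,F(-\partial_t)f_\tau^0\quad\text{satisfies}\quad\|q\|=O(\tau^\infty).$$

By Smirnov's theorem [10, Chapter II], the quotient of an $H^2$ function by an outer function lies in the Hardy space $H^2$ whenever its boundary values lie in $L^2$. Hence $v=F(\partial_t)w$ with $w\in L^2$ vanishing for $t<0$. It follows that $\int f^0_\tau v=\int qw$.

Let $\Pi$ be the Fourier projection onto the bounded interval where $|F(i\omega)|=1$. On that interval $1/F(i\omega)=F(-i\omega)$, so $\int q\,\Pi w=\int v\,\Pi F(\partial_t)q$. Define
$$\tilde f=f_\tau^0-\mathbf 1_{t>0}\,\Pi F(\partial_t)q.$$
Then $\|\tilde f-f_\tau^0\|\le\|q\|$, and (2.3) gives
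$$\Big|\int\tilde fv\Big|=\Big|\int q\,(1-\Pi)w\Big|\le\|q\|\,e^{-\kappa_0/(m\tau)}\|v\|_D.$$

Finally, take $f_\tau=\chi_{M\tau/3}\tilde f$, with $M\ge6$ and $3A/M<\kappa_0/m-\kappa$. Apply the last estimate to $\chi_{M\tau/3}v$. By (2.5), $\|\chi_{M\tau/3}v\|_D\le Ce^{3A/(M\tau)}\|v\|_D$, which proves the lemma. ∎

## 3. Observability problem

We first carry an interior observation of the heat equation up to a thin boundary layer. No boundary condition is used. Throughout this section, the smallness required of $\tau$ does not depend on the solution.

**Lemma 3.1.** *Let $D\in(0,R_G)$ be any number and let $\kappa>D^2/\pi$. There are $M\ge1$ and $m\in(0,1)$ with the following property. For every $n$ and all $\tau\le\tau_n$, each solution $z\in C([0,M\tau];L^2(G))$ of $z_t+\Delta z=0$ satisfies*
$$\|z\|_{L^2((m\tau,\tau)\times G^\delta)}\le e^{\kappa/\tau}\|z\|_{L^2((0,M\tau)\times G^D)}+\tau^n\mathcal M,$$
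*where $\delta=\tau^{4/5}$ and $\mathcal M=\sup_t|z(t)|$.*

*Proof.* Write $R=R_G$. Choose $D<D_1<D_2<R$, $\kappa_2>D_2^2/\pi$ and $m<1$ with $\kappa_2/m<\kappa$. Let $k$ be the kernel of Lemma 2.1 for the parameters $D_2,\kappa_2,m\tau$ and a large order $p$. Let $M$ be the constant of that lemma plus $2$.

It is enough to bound $z(t_0,x)$ for $t_0\in(m\tau,\tau)$ and $\delta<\rho(x)\le D$. Place the origin at the centre of the interior ball of radius $R$ tangent to $\Gamma$ at the point nearest to $x$. Then $|x|=r_1:=R-\rho(x)$. The sphere of radius $r_1$ lies in $G^\delta$, and $B(0,R-D)\subset G^D$. For $e\in\mathbb S^{N-1}$, put
$$z^*(t)=z(t+t_0-m\tau),\qquad z_0(e)=z(t_0,r_1e),\qquad g(e)=\int k(t)z^*(t,r_1e)\,dt.$$

Let $\Pi$ project onto spherical harmonics of degree at most $l_*=\tau^{-9/10}$. On $[0,(M-1)\tau]\times G^\delta$ we have the interior estimates
$$|\partial_t^j\partial_x^\alpha z(t,x)|\le C_{j,\alpha}\,\delta^{-2j-|\alpha|-N/2}\mathcal M.$$
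Write $z_0=\Pi g+\Pi(z_0-g)+(1-\Pi)z_0$. The Sobolev embedding $H^N(\mathbb S^{N-1})\subset L^\infty$ and Lemma 2.1 give
$$\sup|z_0|\le Cl_*^N|\Pi g|+C_p\,l_*^N\delta^{-N/2}\big[(\tau^{5/3}\delta^{-2})^p+(l_*\delta)^{-p}\big]\mathcal M.\tag{3.1}$$
The bracket equals $\tau^{p/15}+\tau^{p/10}$. It remains to estimate $\Pi g$.

Fix an element of a real orthonormal basis of spherical harmonics, of degree $l$. Let $w(t,r)$ be $r^{(N-1)/2}$ times the corresponding coefficient of $z^*(t,r\,\cdot)$. Then
$$w_t+w_{rr}-c_lr^{-2}w=0,\qquad c_l=l(l+N-2)+\tfrac14(N-1)(N-3).$$
For $r\in[R-D_1,r_1]$, let $S(s,r)$ solve
$$S_{rr}=(s+c_lr^{-2})S,\qquad S(s,r_1)=0,\quad S_r(s,r_1)=1.$$
It is entire in $s$ and bounded by $C_le^{C\sqrt{|s|}}$.

For $s=i\omega$, let $\lambda=\sqrt{s+(l+1)^2}$. Then $|\lambda|\ge l+1$ and $0\le\operatorname{Re}\lambda\le\mu(\omega)+l+1$. The functions $S_\pm=S_r\pm\lambda S$ satisfy
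$$|\partial_rS_\pm\mp\lambda S_\pm|\le C(l+1)^2|S|\le C(l+1)(|S_+|+|S_-|).$$
Gronwall's lemma yields
$$|S(i\omega,r)|+|S_r(i\omega,r)|\le2e^{D_1\mu(\omega)+C(l+1)}.$$

Define $q$ by $\hat q=\hat kS$. Since $D_1<D_2$, the function $q$ is smooth, and
$$\|q(\cdot,r)\|+\|q_r(\cdot,r)\|\le Ce^{\kappa_2/(m\tau)+Cl}.$$
Since $S$ has exponential type zero, the Paley–Wiener theorem shows that $q(\cdot,r)$ is supported in the same interval as $k$.

Moreover, $q_t=q_{rr}-c_lr^{-2}q$. Thus $\int(q_rw-qw_r)\,dt$ is independent of $r$. Average it against a function $\zeta\in C_c^\infty(R-D_1,R-D)$ of integral $1$:
$$\int k(t)w(t,r_1)\,dt=\iint(2\zeta q_r+\zeta'q)\,w\,dr\,dt.$$
Summing squares over all harmonics with $l\le l_*$ gives
$$|\Pi g|\le Ce^{\kappa_2/(m\tau)+Cl_*}\|z\|_{L^2((0,M\tau)\times G^D)}.$$
Insert this in (3.1), note that $l_*=o(1/\tau)$, and take $p$ large. ∎

We shall use the Carleman estimate of Fursikov and Imanuvilov [9], in the following form (see [7, Lemma 1.3]). Fix a ball $B_0\Subset G_0$. There is a positive $\psi\in C(\overline G)$ that equals a constant $\psi_\Gamma$ on $\Gamma$ and is smaller than $\psi_\Gamma$ in $G$, and there are $S_0,C>0$, such that
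$$\iint\vartheta^3e^{-2\vartheta\psi}q^2\le C\iint e^{-2\vartheta\psi}|q_t+\Delta q|^2+C\int_0^\ell\!\!\int_{B_0}\vartheta^3e^{-2\vartheta\psi}q^2.\tag{3.2}$$
Here $0<\ell\le1$, $S\ge S_0$ and $\vartheta(t)=S\ell/(t(\ell-t))$. The function $q\in C^2([0,\ell]\times\overline G)$ vanishes on $\Gamma$, and the double integrals are over $(0,\ell)\times G$.

The next estimate allows an arbitrary surface source. Its essential feature is the small factor in front of that source.

**Proposition 3.1.** *Let $V=(z,z_\Gamma)\in C([0,M\tau];\mathbb L^2)$ be a mild solution of $V'+\mathcal AV=-Jh$, with $h\in L^2((0,M\tau)\times\Gamma)$. Put $\mathcal M=\sup_t|V(t)|$. For every $n$ and all $\tau\le\tau_n$,*
$$|V(0)|\le3\sqrt\tau\,\|h\|_{L^2((0,\tau)\times\Gamma)}+e^{\kappa/\tau}\|z\|_{L^2(E_0\times G_0)}+\tau^n\mathcal M\tag{3.3}$$
*in each of the following cases.*

(a) *Condition (S) holds, $\kappa>D^2/\pi$ is arbitrary, $M=M(\kappa,G,G_0)\ge1$, and $E_0=(0,M\tau)$.*

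(b) *The set $G_0$ is arbitrary, the constants $\kappa>0$, $M\geq1$, $c_0>0$ depend only on $G$ and $G_0$, and $E_0\subset(0,M\tau)$ satisfies $\mathbf m((0,M\tau)\setminus E_0)\le c_0\tau$.*

*Proof.* **Step 1: crossing the boundary layer.** We show that, for any $D\in(0,R_G)$ and $\kappa_1>D^2/\pi$, there is $M_1\ge1$, independent of $n$, such that
$$|V(0)|\le2\sqrt\tau\,\|h\|_{L^2((0,\tau)\times\Gamma)}+e^{\kappa_1/\tau}\|z\|_{L^2((0,M_1\tau)\times G^D)}+\tau^n\mathcal M.\tag{3.4}$$

Let $U=(w,w_\Gamma)\in\mathbb H^2$. In normal coordinates $(x',r)$ near $\Gamma$, the trace inequality gives
$$|\partial_rw(\cdot,r)|^2\le C\|w\|_{H^1(G)}\|w\|_{H^2(G)}.$$
Compare $w(\cdot,r)$, for $0\le r\le\delta$, with the average of $w(\cdot,r')$ over $\delta<r'<2\delta$. We obtain
$$|U|^2\le C\delta^{-1}\|w\|_{L^2(G^\delta)}^2+C\delta^2|U|^{1/2}|(1-\mathcal A)U|^{3/2}.$$
For small $\delta$, Young's inequality gives
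$$|U|\le C\delta^{-1/2}\|w\|_{L^2(G^\delta)}+C\delta^{4/3}|\mathcal AU|.\tag{3.5}$$

Take $\delta=\tau^{4/5}$. Let $m$ and $M_1$ come from Lemma 3.1, with a constant slightly smaller than $\kappa_1$. Choose concentric intervals $I_0\subset\dots\subset I_p=(m\tau,\tau)$ with equally spaced endpoints and $|I_0|=|I_p|/2$.

Let $\chi\in C_c^\infty(I_{i+1};[0,1])$ equal $1$ on $I_i$, with $|\chi'|\le C_p/\tau$. Maximal regularity for the self-adjoint operator $\mathcal A$ gives $\|\mathcal A(\chi V)\|\le\|\chi h\|+\|\chi'V\|$. Hence, by (3.5),
$$\|V\|_{L^2(I_i)}\le C\delta^{-1/2}\|z\|_{L^2(I_p\times G^\delta)}+C\tau^{16/15}\|h\|_{L^2(I_p\times\Gamma)}+C_p\tau^{1/15}\|V\|_{L^2(I_{i+1})}.$$
For small $\tau$, the last coefficient is at most $\tau^{1/16}\le1/2$. Iteration gives
$$\|V\|_{L^2(I_0)}\le C\delta^{-1/2}\|z\|_{L^2(I_p\times G^\delta)}+C\tau^{16/15}\|h\|_{L^2(I_p\times\Gamma)}+\tau^{p/16}\mathcal M.$$
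For $t\in I_0$ we also have $|V(0)|\le|V(t)|+\sqrt\tau\|h\|_{L^2((0,\tau)\times\Gamma)}$. Average over $I_0$, apply Lemma 3.1, and take $p$ large. This proves (3.4).

**Step 2: case (a).** Fix $\kappa_1\in(D^2/\pi,\kappa)$ and put $\ell=M\tau/2$. Let $\chi\in C_c^\infty(G^D)$ equal $1$ near $\{\rho\ge D'\}$, and set $q=\chi z$. The support of $\nabla\chi$ is a compact subset of $G_0$. By Caccioppoli's inequality,
$$\|q_t+\Delta q\|_{L^2((0,\ell)\times G)}\le C\ell^{-1/2}\|z\|_{L^2((0,2\ell)\times G_0)}.$$
Estimate (3.2) with $S=S_0$ now controls $q$ on $(\ell/3,2\ell/3)$. The energy estimate for the backward Dirichlet problem extends this control to earlier times. Thus
$$\|z\|_{L^2((0,\ell/3)\times G^D)}\le e^{C/\ell}\|z\|_{L^2((0,2\ell)\times G_0)},$$
with $C$ independent of $\ell$. Choose $M\ge6M_1$ with $2C/M<\kappa-\kappa_1$, and use (3.4).

**Step 3: case (b).** Use Step 1 with $R_G/2$ in place of $D$, and put $G'=G^{R_G/2}$. We work on $(0,(M_1+3)\tau)$.

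Choose $\max_{\overline{G'}}\psi<\psi_1<\psi_2<\psi_\Gamma$, and let $\chi\in C_c^\infty(G)$ equal $1$ near $\{\psi\le\psi_2\}\cup\overline{B_0}$. Apply (3.2) to $q=\chi z$ with $\ell=\tau$. The source $q_t+\Delta q$ has norm at most $C\mathcal M$, and $\vartheta\psi\ge4S\psi_2/\tau$ on its support. On $G'$, during a central time interval of length $c\tau$, we have $\vartheta\psi\le4S\psi_1/\tau$.

Fix $S$ with $4S(\psi_2-\psi_1)>\kappa_1+1$. Adding boundedly many time translates of the resulting estimate gives, for some $\kappa_2>0$,
$$\|z\|_{L^2((\tau,(M_1+1)\tau)\times G')}\le e^{\kappa_2/\tau}\|z\|_{L^2((0,(M_1+2)\tau)\times B_0)}+e^{-(\kappa_1+1)/\tau}\mathcal M.\tag{3.6}$$

To restrict the observation to $E_0$, let $j=\lceil(\kappa_1+\kappa_2+1)/\tau\rceil$. If $H_r$ is the heat kernel of $\mathbb R^N$, then
$$\chi z(t)=H_\tau*(\chi z)(t+\tau)-\int_0^\tau H_r*\big[2\operatorname{div}(z\nabla\chi)-z\Delta\chi\big](t+r)\,dr.$$
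For $r\le1$, Cauchy's formula gives
$$|\partial_r^jH_r(x)|+|\nabla\partial_r^jH_r(x)|\le C^{j+1}j!\,r^{-j-N}e^{-|x|^2/(Cr)}.$$
Apply $\Delta^j$ to the representation of $\chi z$. For $x\in B_0$ and $t\le(M_1+2)\tau$, we find
$$|\partial_t^jz(t,x)|\le C^{j+1}\tau^{-N}j!\,(\tau^{-j}+j!)\,\mathcal M\le\tau^{-N}j!\,(C_1/\tau)^j\mathcal M.$$

Split $(0,(M_1+2)\tau)$ into intervals $I$ of length $2c_0\tau$, where $2c_0C_1\le1/(16e)$. On each of them, $z(\cdot,x)$ differs from a polynomial $P$ of degree less than $j$ by at most $\tau^{-N}(16e)^{-j}\mathcal M$.

We have $\mathbf m(E_0\cap I)\ge|I|/2$. By Chebyshev's inequality, there is $I'\subset I$ with $\mathbf m(I')\ge|I|/4$ on which
$$|z(t,x)|\le2|I|^{-1/2}\|z(\cdot,x)\|_{L^2(E_0)}.$$
Remez's inequality, $\sup_I|P|\le(4|I|/\mathbf m(I'))^j\sup_{I'}|P|$, then yields
$$\sup_I|z(\cdot,x)|\le e^{C/\tau}\|z(\cdot,x)\|_{L^2(E_0)}+2\tau^{-N}e^{-j}\mathcal M.$$

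Combine this with (3.6), with (3.4) for $V(\tau+\cdot)$, and with $|V(0)|\le|V(\tau)|+\sqrt\tau\|h\|_{L^2((0,\tau)\times\Gamma)}$. Renaming $2\tau$ as $\tau$ and adjusting the constants gives (3.3). ∎

**Proof of Theorem 1.3.** We treat cases (a) and (b) together. Choose a compact set $E'\subset(0,T)$ such that, uniformly for $t\in E'$ and small $\tau$, Proposition 3.1 applies with $E_0=(E-t)\cap(0,M\tau)$.

In case (a), any compact subset of $\operatorname{int}E$ will do. In case (b), the theorems of Lebesgue and Egorov give such a set with $\mathbf m(E')>\mathbf m(E)/2$, and we put $c=1/(4\kappa)$. In both cases we can arrange that
$$\theta':=e^{-\gamma\,\mathbf m(E')}<\theta\quad\text{for some }0<\gamma<\frac1{2\kappa}.$$

Assume $\mathbf z_T\neq0$, and set $\mathcal O=\|\mathbf 1_E\mathbf 1_{G_0}z\|+\varepsilon^2\|\mathbf z_T\|$. Fix $t\in E'$. Let $\mathcal E$ solve $d\mathcal E=a\mathcal E\,dr+b\mathcal E\,dW$ with $\mathcal E(t)=1$. For $r\ge t$, define
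$$V(r)=\mathbb E[\mathcal E(r)\mathbf z(r)\mid\mathcal F_t],\qquad h(r)=\mathbb E\big[\mathcal E(r)\big((a_\Gamma-a)z_\Gamma+(b_\Gamma-b)\widehat Z\big)(r)\mid\mathcal F_t\big].$$

Apply Itô's formula to $\mathcal E\mathbf z$, tested against the eigenfunctions of $\mathcal A$. The stochastic integrals are martingales because $\sup\mathcal E\in L^2(\Omega)$. It follows that a version of $V$ is almost surely a mild solution of $V'+\mathcal AV=-Jh$.

The conditional Cauchy–Schwarz inequality and (2.2) give, for $t<t'\le T$,
$$\mathbb E\int_t^{t'}|h|^2dr+\mathbb E\sup_{[t,t']}|V|^2\le C\Lambda(t').$$
Likewise, the bulk component of $V$ has mean square at most $C\mathcal O^2$ on $(E\cap(t,T))\times G_0$. Thus (3.3) with $n\ge M$ implies
$$\Lambda(t)\le C\tau\Lambda(t+\tau)+C\tau^{M}\Lambda(t+M\tau)+Ce^{2\kappa/\tau}\mathcal O^2.\tag{3.7}$$

Let $\Phi=\log(\Lambda/\mathcal O^2)$, which is nondecreasing. Fix $\kappa'\in(\kappa,1/(2\gamma))$. Suppose that $\Phi(0)\ge\Phi_*$, where $\Phi_*$ is a large constant. For $t\in E'$, take $\tau=2\kappa'/\Phi(t)$.

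The last term of (3.7) is then at most $\Lambda(t)/3$, so one of the other two is at least $\Lambda(t)/3$. Hence, for $t'=t+j\tau$ with $j=1$ or $j=M$,
$$\Phi(t')\ge\Phi(t)+j(\log\Phi(t)-C).$$
Since $j/\Phi(t)=(t'-t)/(2\kappa')$, a sufficiently large $\Phi_*$ gives
$$\log\log\Phi(t')\ge\log\log\Phi(t)+\gamma(t'-t).$$

Start at $t=\min E'$, and repeat from the first point of $E'\cap[t',T]$. Each step has length at least $2\kappa'/\Phi(T)$, so finitely many disjoint intervals $[t,t')$ cover $E'$. Summing the inequalities gives $\Phi(0)\le\Phi(T)^{\theta'}$.

Finally, $\Phi(T)\le4|\log\varepsilon|+C_0T$. Whether or not $\Phi(0)\ge\Phi_*$, we obtain $\Phi(0)\le|\log\varepsilon|^\theta$ for small $\varepsilon$. Therefore $|\mathbf z(0)|\le\exp(|\log\varepsilon|^\theta)\,\mathcal O$. Since $\theta<1$, this proves (1.3). ∎

## 4. Controllability results

**Proof of Theorem 1.2(i).** Let $|Y_0|\le1$. By (1.3), the linear functional
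$$(\mathbf 1_E\mathbf 1_{G_0}z,\mathbf z_T)\mapsto\langle Y_0,\mathbf z(0)\rangle$$
is dominated by the norm on the right side of (1.3). The Hahn–Banach and Riesz theorems give an adapted $u$ and an $\mathcal F_T$-measurable $\xi$, with $\|u\|\le\exp(|\log\varepsilon|^\theta)$ and $\|\xi\|\le\varepsilon$, such that
$$\langle Y_0,\mathbf z(0)\rangle=-\mathbb E\int_E\int_{G_0}uz\,dx\,dt+\mathbb E\langle\xi,\mathbf z_T\rangle$$
for all $\mathbf z_T$. By (2.1), this control gives $Y(T)=\xi$. ∎

For the lower bound, assume (C) and $D>0$. We first remove the bulk noise. Put
$$\beta=b_\Gamma-b\neq0,\qquad\alpha=a_\Gamma-a+b\beta,\qquad\gamma_0=1+|\alpha|+\beta^2,$$
and let $\mathcal B=\mathcal A+\alpha JJ^*-\gamma_0$. Then $\mathcal B\le-1-\beta^2$.

Multiply $Y$ and $\mathbf 1_E\mathbf 1_{G_0}u$ by $\exp(-bW(t)-(a-b^2/2+\gamma_0)t)$, and call the results $X$ and $v$. Change the probability by the density $e^{2bW(T)-2b^2T}$. The process $W(t)-2b\min(t,T)$ becomes a Brownian motion with the same filtration. We denote it again by $W$, and use the new probability for all transformed quantities. Itô's formula gives
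$$dX=[\mathcal BX+(v,0)]\,dt+\beta JX_\Gamma\,dW,\qquad X(0)=Y_0,\qquad X_\Gamma=J^*X.\tag{4.1}$$

For $t\le T$, the second moments of $X(t)$ and $v(t)$ are $e^{-(2\gamma_0+2a+b^2)t}$ times the original second moments of $Y(t)$ and $\mathbf 1_E\mathbf 1_{G_0}u(t)$. Continue (4.1) beyond $T$ with $v=0$. From $\frac d{dt}\mathbb E|X|^2\le-\mathbb E|X|^2+\mathbb E|v|^2$, we get
$$\|X\|\le\mathcal N:=|Y_0|+\|v\|,\qquad\mathbb E\int_T^\infty|X|^2dt\le\mathbb E|X(T)|^2.\tag{4.2}$$

Define
$$K(r)=J^*e^{r\mathcal B}J,\qquad\mathcal Tw(t)=\int_0^tJ^*e^{(t-r)\mathcal B}(w(r),0)\,dr,$$
with $\mathcal Tw=0$ for $t<0$. The surface component satisfies
$$X_\Gamma(t)=J^*e^{t\mathcal B}Y_0+\mathcal Tv(t)+\beta\int_0^tK(t-s)X_\Gamma(s)\,dW(s).\tag{4.3}$$
The next two lemmas describe $\mathcal T$ and $K$. The first is a weighted estimate of Agmon type.

**Lemma 4.1.** *For $w\in L^2(0,\infty;L^2(G_0))$, we have $\|\mathcal Tw\|_D\le\sqrt2\,\|w\|$.*

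*Proof.* Let $(i\omega-\mathcal B)U=(g,0)$ with $g\in L^2(G_0)$. Put $\mu=\mu(\omega)$ and $\phi=(D-\rho)_+$. Then $|\nabla\phi|\le1$, $\phi=D$ on $\Gamma$, and $\phi=0$ on $G_0$.

Write $\tilde U=e^{\mu\phi}U=(f,f_\Gamma)$ and test the equation against $e^{2\mu\phi}U\in\mathbb H^1$. The bulk gradient term becomes
$$\int_G\Big(|\nabla f|^2-\mu^2|\nabla\phi|^2|f|^2+2i\mu\operatorname{Im}(\bar f\,\nabla\phi\cdot\nabla f)\Big)dx.$$
Add the real part of the identity to $\operatorname{sgn}\omega$ times its imaginary part. As $|\omega|=2\mu^2$,
$$(1+2\mu^2)|\tilde U|^2+|\nabla f|^2-\mu^2|f|^2-2\mu|f||\nabla f|\le\sqrt2\,|g||\tilde U|.$$
The left side is at least $|\tilde U|^2$. Hence $|J^*U|\le\sqrt2\,e^{-D\mu}|g|$, and Plancherel's theorem concludes the proof. ∎

The family $K(r)$ is not a semigroup and has a $\sqrt r$ singularity at $0$. The second lemma shows that this singularity is a scalar factor.

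**Lemma 4.2.** *Let $p_0(r)=e^r\operatorname{erfc}\sqrt r$ and $\mathcal L=\Delta_\Gamma-\frac12(\Delta\rho)|_\Gamma+\alpha-\gamma_0$. For $0<r\le1$ and each $\phi\in C^\infty(\Gamma)$,*
$$\|K(r)\|_{L^2\to L^2}\le p_0(r)(1+Cr),\qquad K(r)\phi=p_0(r)(\phi+r\mathcal L\phi)+O(r^{5/4})\ \text{ in }L^2(\Gamma).$$

*Proof.* The function
$$p(t,\rho)=e^{t+\rho}\operatorname{erfc}\Big(\sqrt t+\frac\rho{2\sqrt t}\Big)$$
satisfies $p_t=p_{\rho\rho}$ for $\rho>0$ and $p_t=p_\rho$ at $\rho=0$. It also satisfies
$$0\le p\le e^{-\rho^2/(4t)},\qquad p_\rho=p-(\pi t)^{-1/2}e^{-\rho^2/(4t)}.$$

By solving an ordinary differential equation along the normals, extend $\phi$ to a smooth function $\tilde\phi$, supported in a collar of $\Gamma$, such that $2\nabla\rho\cdot\nabla\tilde\phi+\tilde\phi\,\Delta\rho=0$ near $\Gamma$. Put $U(t)=(p(t,\rho)\tilde\phi,\ p_0(t)\phi)$. Then $U(t)\to J\phi$ in $\mathbb L^2$ as $t\to0$. Direct calculation gives
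$$U'-\mathcal BU=(R,-p_0\mathcal L\phi),\qquad|R(t,x)|\le Ce^{-\rho(x)^2/(8t)}.$$
Duhamel's formula yields
$$K(r)\phi=p_0(r)\phi+\int_0^rp_0(t)K(r-t)\mathcal L\phi\,dt-\int_0^rJ^*e^{(r-t)\mathcal B}(R(t),0)\,dt.\tag{4.4}$$

The form of $-\mathcal B$ is a Dirichlet form. Hence $e^{t\mathcal B}$ preserves positivity and contracts $L^\infty$. By (4.4), $K(r)\phi=p_0(r)\phi+O(r)$ in $L^\infty(\Gamma)$.

Since $K(r)$ is symmetric and preserves positivity, its norm on $L^2$ is at most $\sup K(r)1$. This proves the first claim.

Applying the $L^\infty$ expansion to $\mathcal L\phi$ gives $K(r)\mathcal L\phi=\mathcal L\phi+O(\sqrt r)$. Also, $\|R(t)\|_{L^2(G)}\le Ct^{1/4}$. Inserting both facts in (4.4) proves the second claim. ∎

**Proof of Theorem 1.2(ii).** Fix $0<\kappa<D^2/\pi$ and $0<\eta\le1/4$, and take $f_\tau$ and $M$ from Lemma 2.2. Let $E_\eta\subset\mathbb R$ be the open neighbourhood of $E$ of radius $(2T+3)\eta$. It is a finite union of intervals, and $\mathbf m(E_\eta)\to\mathbf m(\overline E)$ as $\eta\to0$.

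Below, $L_1$ is a large parameter. Constants do not depend on $L_1$ or on the control.

**Step 1: the time steps.** Define
$$L_{j+1}=L_j+(\tfrac12+\eta)\log L_j,\qquad s_0=0,\qquad s_j=s_{j-1}+\tau_j,\qquad t_j^\pm=s_j\pm\eta(1+s_j).$$
Call $j$ *active* if $j=1$ or $s_{j-1}\in E_\eta$, and *idle* otherwise. Set $\tau_j=\kappa/L_j$ for active $j$, and $\tau_j=\tau_{j-1}$ for idle $j$. Then $\tau_j$ is nonincreasing and $\tau_j\ge\kappa/L_j$.

By concavity,
$$\log\log L_{j+1}-\log\log L_j\le\frac{1/2+\eta}{L_j}.\tag{4.5}$$
Since $L_j\to\infty$, it follows that $\sum\tau_j=\infty$. Let $n$ be the first index with $t_n^-\ge T$. For large $L_1$ we have $s_n\le2T+1$, and
$$[t_{j-1}^-,\,t_{j-1}^++M\tau_j]\cap E=\emptyset\quad\text{for every idle }j\le n.\tag{4.6}$$

The active steps have total length at most $\mathbf m(E_\eta)+C\tau_1$. The idle indices up to $n$ form boundedly many consecutive runs. A run following an active index $i$ has at most $CL_i$ terms. It therefore raises $L$ to at most $CL_i\log L_i$, which changes $\log\log L$ by $o(1)$ as $L_1\to\infty$. Summing (4.5) over the active indices, we conclude that
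$$\log\log L_{n+1}\le\log\log L_1+\frac{1+2\eta}{2\kappa}\,\mathbf m(E_\eta)+o(1).\tag{4.7}$$

**Step 2: the test processes.** Let $f_j=f_{\tau_j}/\int f^0_{\tau_j}p_0\,dr$. The denominators tend to $1$ uniformly as $L_1\to\infty$. Define adapted processes by $\tilde\xi_1=f_1$ and
$$\xi_j=\mathbf 1_{[t_j^-,t_j^+]}\,\tilde\xi_j,\qquad\tilde\xi_{j+1}(t)=\frac1\beta\int_0^tf_{j+1}(t-s)\xi_j(s)\,dW(s).$$
Itô's isometry gives $\mathbb E\tilde\xi_j^2=\beta^{-2}f_j^2*\mathbb E\xi_{j-1}^2$. For large $L_1$,
$$\max(1,|\beta|^{-1})\,\|f_j\|\le C\tau_j^{-(1+\eta)/2}\le\tfrac12L_j^{1/2+\eta}=\tfrac12e^{L_{j+1}-L_j}.$$
Hence
$$\|\xi_j\|\le2^{-j}e^{L_{j+1}-L_1}.\tag{4.8}$$

To estimate the truncations, set
$$\lambda_j=\frac{6\log(1/\tau_j)}{\eta\tau_j},\qquad I_j^\pm=\mathbb E\int e^{\pm\lambda_j(t-t_j^\pm)}\tilde\xi_j(t)^2\,dt.$$
The weight $e^{\pm\lambda_j(r-(1\pm\eta)\tau_j)}$ is at most $\tau_j^3$ on the support of $f^0_{\tau_j}$, and at most $\tau_j^{-6M/\eta}$ on $[0,M\tau_j]$. Lemma 2.2 therefore gives
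$$\int f_j(r)^2e^{\pm\lambda_j(r-(1\pm\eta)\tau_j)}dr\le\tfrac14\min(1,\beta^2).$$

We have $t_j^\pm-t_{j-1}^\pm=(1\pm\eta)\tau_j$ and $\lambda_j\ge\lambda_{j-1}$. Moreover, $\pm(s-t_{j-1}^\pm)\le0$ on the support of $\xi_{j-1}$. Thus $I_j^\pm\le\frac14I_{j-1}^\pm$. Since $t_0^\pm=\pm\eta$, we also have $I_1^\pm\le\frac14e^{-\eta\lambda_1}\le\frac14e^{-2L_1}$. Consequently,
$$\|\tilde\xi_j-\xi_j\|\le(I_j^++I_j^-)^{1/2}\le2^{1-j}e^{-L_1}.\tag{4.9}$$

**Step 3: a recursion on the surface.** Put
$$g_j=\mathbb E\int_0^\infty\xi_j(t)X_\Gamma(t)\,dt\in L^2(\Gamma),\qquad P_j=\int f_j(r)K(r)\,dr.$$
By martingale representation,
$$v(t)=\mathbb Ev(t)+\int_0^tw(t,s)\,dW(s).$$
Here $w$ takes values in $L^2(G_0)$, vanishes for $t\notin E$, and satisfies $\|w\|\le\|v\|$. Write $w_s(r)=w(s+r,s)$. For $j\ge2$, formula (4.3), the stochastic Fubini theorem and Itô's isometry give
$$\mathbb E\int\tilde\xi_jX_\Gamma\,dt=P_jg_{j-1}+\frac1\beta\,\mathbb E\int\xi_{j-1}(s)\int f_j(r)\,\mathcal Tw_s(r)\,dr\,ds.$$

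If $j$ is idle, the last term vanishes by (4.6). If $j$ is active, Lemmas 2.2 and 4.1 bound it by $Ce^{-L_j}\|\xi_{j-1}\|\|v\|$. Together with (4.2), (4.8) and (4.9), this gives
$$|g_j-P_jg_{j-1}|\le C2^{-j}e^{-L_1}\mathcal N,\qquad2\le j\le n.\tag{4.10}$$
Taking expectations in (4.3) and using the same estimates gives
$$|g_1-g_0|\le Ce^{-L_1}\mathcal N,\qquad g_0:=\int f_1(t)J^*e^{t\mathcal B}Y_0\,dt.\tag{4.11}$$
By strong continuity, $g_0\to y_{\Gamma,0}$ as $L_1\to\infty$.

**Step 4: conclusion.** The operator $\mathcal L$ has an orthonormal basis of smooth eigenfunctions. Choose one, say $\mathcal L\phi=\lambda_*\phi$, with $\langle y_{\Gamma,0},\phi\rangle\ne0$. The operators $P_j$ are self-adjoint. By Lemmas 2.2 and 4.2,
$$\|P_j\|_{L^2\to L^2}\le1+C\tau_j,\qquad P_j\phi=(1+\lambda_*\tau_j)\phi+O(\tau_j^{1+\eta}).$$
Since $s_n\le2T+1$, all products of consecutive $P_j$ with $j\le n$ are uniformly bounded. Telescoping, as in Chernoff's product formula [5], gives
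$$P_2\cdots P_n\phi=\prod_{j=2}^n(1+\lambda_*\tau_j)\,\phi+O(\tau_1^\eta).$$
The scalar factor is bounded below by a positive constant. Hence (4.10) and (4.11) give $c_1>0$ such that, for all large $L_1$,
$$|\langle g_n,\phi\rangle|\ge2c_1-Ce^{-L_1}\mathcal N.$$

Now suppose that $u$ achieves $\|Y(T)\|\le\varepsilon$. Take $L_1=L_*+\log(1+\|u\|)$, where $L_*$ is large and independent of $u$ and $\varepsilon$. Then $|g_n|\ge c_1$.

On the other hand, $\xi_n$ vanishes before time $T$. By (4.2) and (4.8), $|g_n|\le Ce^{L_{n+1}}\varepsilon$. Using (4.7), we arrive at
$$|\log\varepsilon|\le C+\big(L_*+\log(1+\|u\|)\big)^{Q},\qquad Q=\exp\Big(\frac{1+2\eta}{2\kappa}\,\mathbf m(E_\eta)+\eta\Big).$$
As $\eta\downarrow0$ and $\kappa\uparrow D^2/\pi$, the number $1/Q$ tends to $\exp(-\pi\,\mathbf m(\overline E)/(2D^2))$. We may therefore fix $\eta$ and $\kappa$ with $1/Q>\theta$. Then $\|u\|\ge\exp(|\log\varepsilon|^\theta)$ for all small $\varepsilon$. ∎

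**Proof of Theorem 1.1.** Since $\mathbf m(\partial E)=0$, the sets $\operatorname{int}E$, $E$ and $\overline E$ have the same measure. By linearity,
$$\mathcal K(\varepsilon,Y_0)=|Y_0|\,\mathcal K(\varepsilon/|Y_0|,\,Y_0/|Y_0|).$$
The upper and lower bounds in Theorem 1.2 thus have the same limiting exponent. ∎

## 5. Conclusion

With constant coefficients and a control away from the boundary, any difference between the bulk and surface noise intensities destroys the null controllability proved in [4]. Approximate null controllability survives at subpolynomial cost. Under (S) and $\mathbf m(\partial E)=0$, and for $y_{\Gamma,0}\ne0$, the exponent of this cost depends only on $\mathbf m(E)/D^2$.

The following questions are not settled here.

- **Control regions that do not contain a shell.** Theorem 1.2 gives upper and lower exponents that need not agree. We do not know whether the limit in Theorem 1.1 exists, or which distance would determine it.
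- **Irregular sets of times.** If $\mathbf m(\partial E)>0$, the two bounds again differ. The exponent may depend on the fine structure of $E$.
- **Variable coefficients.** The upper bound allows $b_\Gamma-b$ to be random and to depend on $(t,x)$, while the lower bound requires it to be constant. It would be interesting to find the cost when the mismatch vanishes on part of $(0,T)\times\Gamma$.
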